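# A Short Proof That Graph Neural Networks Represent Convex Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph neural networks (GNNs) are used to predict properties and solutions of quadratic programs. Chen, Chen, Liu, Wang, and Yin proved that, under any data distribution, message-passing GNNs can approximate the feasibility, optimal value, and least-norm optimal solution of convex linearly constrained quadratic programs. Their argument passes through the Weisfeiler–Lehman test, Lusin's theorem, and two versions of the Stone–Weierstrass theorem. This paper gives a short proof of the same result that needs none of these tools. A GNN can run gradient descent on a penalized and regularized objective, the targets are iterated pointwise limits of such networks, and approximability in probability survives pointwise limits. The networks are explicit and have width six for every problem size.

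## 1. Introduction

**Quadratic programming (QP)** is the minimization of a quadratic function under constraints. We consider linearly constrained quadratic programs (LCQPs), which include linear programs (LPs). When many related instances must be solved quickly, one may train a model to predict whether an instance is feasible, what its optimal value is, and where that value is attained.

**GNNs.** An LCQP can be written as a weighted graph on its variables and constraints, so graph neural networks are natural models for these tasks. However, some non-isomorphic graphs receive the same output from every GNN. It is therefore not clear in advance that accurate GNNs exist.

**Expressive power.** The main result of Chen, Chen, Liu, Wang, and Yin [2, Theorems 3.2–3.4] is that they do exist for convex LCQPs. The proof extends the one for LPs in [3] and has five parts:

1. GNNs and the Weisfeiler–Lehman (WL) test separate the same graphs and the same nodes.
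2. Convex LCQPs that the WL test cannot separate have the same optimal value and, up to relabeling, the same least-norm solution. This is shown by averaging over color classes.
3. The target mappings are measurable.
4. By Lusin's theorem, they are continuous on a large permutation-invariant compact set.
5. On that set, the Stone–Weierstrass theorem and its equivariant extension [1] supply the networks.

Wu et al. [13] take the same route for quadratic constraints. This machinery is designed for arbitrary functions compatible with the WL test, whereas only three particular functions are needed. This suggests the question:

$$\textit{Can the required GNNs be written down and verified directly?}\tag{1.1}$$

It is known that GNNs can imitate optimization algorithms, and the conclusion of [2] points to this as a way of estimating network sizes. Interior-point methods are simulated in [8, 9], and a primal-dual method for convex QP in [14]. In [10], a first-order solver is used to identify a color refinement sufficient for least-norm solutions of semidefinite programs. Closest to our construction is the work of Li et al. [6], whose constant-width GNNs run a variant of gradient descent for packing and covering LPs.

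Simulating a solver does not by itself give the theorem of [2]. One network must serve an arbitrary distribution, with no bound on the coefficients and no rank or interior-point assumption. It must also recognize infeasible and unbounded instances and select the least-norm solution. To our knowledge, the full theorem has not previously been obtained by simulation.

**Contributions.** We answer (1.1) affirmatively.

- (A short proof). We prove Theorems 3.2–3.4 of [2] for the same architecture and with no added hypothesis. Parts 1, 2, 4, and 5 above are not needed, and part 3 becomes a by-product. No duality theory or convergence rate is used.
- (Explicit networks). Each node stores at most six numbers, and each message is a scalar. The distribution and the tolerances affect only four integer parameters.
- (Quadratic constraints). A change of penalty gives the corresponding results of [2, Appendix E].

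The ingredients are classical: the quadratic penalty [4], Tikhonov regularization [12], and step sizes $1/k$ [11]. Our three lemmas are standard facts, proved here for completeness. The contribution is the observation that, taken one limit at a time, they prove the whole theorem. The separate mixed-integer results of [2, Section 4] are not treated.

## 2. Preliminaries

We use the setting of [2]. An LCQP is a problem

$$\min_{x\in\mathbb R^n}\ q(x):=\tfrac12x^\top Qx+c^\top x,\qquad\text{s.t.}\quad Ax\circ b,\quad l\le x\le u.\tag{2.1}$$

Here $Q$ is symmetric, $A\in\mathbb R^{m\times n}$, and $\circ\in\{\le,=,\ge\}^m$. The bounds satisfy $l_j\in\mathbb R\cup\{-\infty\}$ and $u_j\in\mathbb R\cup\{+\infty\}$.

**Basic concepts.** We write $X$ for the feasible set of (2.1) and $\|\cdot\|$ for the Euclidean norm. We set $z_+=\max(z,0)$ and $\inf\emptyset=+\infty$.

A function $\varphi:\mathbb R^n\to\mathbb R$ is *$\lambda$-strongly convex*, with $\lambda>0$, if $\varphi-\frac\lambda2\|\cdot\|^2$ is convex. Such a function has bounded sublevel sets and a unique minimizer on each nonempty closed convex set. If it is differentiable, then $\langle\nabla\varphi(x)-\nabla\varphi(z),x-z\rangle\ge\lambda\|x-z\|^2$.

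**Graph representation.** The graph $G$ of (2.1) has constraint nodes $i\in V=\{1,\dots,m\}$ with attributes $v_i=(b_i,\circ_i)$. It has variable nodes $j\in W=\{1,\dots,n\}$ with attributes $w_j=(c_j,l_j,u_j)$. Its weighted edges are the nonzero entries $A_{ij}$ and $Q_{jj'}$, loops included.

**GNNs for LCQPs.** A GNN first embeds the attributes in Euclidean spaces, as $s_i^0=f_0^V(v_i)$ and $t_j^0=f_0^W(w_j)$. For $\ell=1,\dots,L$ it then computes

$$
\begin{aligned}
s_i^\ell&=f_\ell^V\Big(s_i^{\ell-1},\sum_{j:A_{ij}\ne0}g_\ell^W(t_j^{\ell-1},A_{ij})\Big),\\
t_j^\ell&=f_\ell^W\Big(t_j^{\ell-1},\sum_{i:A_{ij}\ne0}g_\ell^V(s_i^{\ell-1},A_{ij}),\sum_{j':Q_{jj'}\ne0}g_\ell^Q(t_{j'}^{\ell-1},Q_{jj'})\Big).
\end{aligned}
$$

A *graph-level* GNN returns the number $r_1(\sum_is_i^L,\sum_jt_j^L)$. A *node-level* GNN returns the vector whose $j$-th entry is $r_2(\sum_is_i^L,\sum_{j'}t_{j'}^L,t_j^L)$.

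**Definition 2.1** (Space of LCQP-graphs). The space $\mathcal G^{m,n}$ consists of the graphs of all problems (2.1), with the product topology on their data. The symbols $\le,=,\ge$ and $\pm\infty$ are isolated points.

**Definition 2.2** (Spaces of GNNs). The classes $\mathcal F$ and $\mathcal F^W$ consist of the graph-level and node-level GNNs, of any depth, whose maps $f,g,r$ are continuous.

**Definition 2.3** (Target mappings).

- $\Phi_{\rm feas}(G)$ is $1$ if $X\ne\emptyset$ and $0$ otherwise.
- $\Phi_{\rm obj}(G)=\inf_Xq\in[-\infty,+\infty]$.
- When $Q\succeq0$ and $\Phi_{\rm obj}(G)\in\mathbb R$, the vector $\Phi_{\rm sol}(G)$ is the optimal solution of least norm.

As in [2], the last definition relies on the fact that a quadratic function bounded below on a nonempty polyhedron attains its infimum there [5].

## 3. Universal approximation for convex LCQPs

This section states the three parts of the theorem, numbered as in [2], and describes the networks that prove it.

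**Assumption 3.1.** $\mathbb P$ is a Borel probability measure on $\mathcal G^{m,n}$.

In [2] the measure is taken to be Borel regular. We make no use of regularity. The first statement concerns only the constraints, so it needs no convexity.

**Theorem 3.2.** *Under Assumption 3.1, for every $\epsilon>0$ some $F\in\mathcal F$ satisfies*
$$\mathbb P\big[\mathbb I_{F(G)>1/2}\ne\Phi_{\rm feas}(G)\big]<\epsilon.$$

For convex objectives, GNNs can also decide whether the optimal value is finite, and estimate it when it is.

**Theorem 3.3.** *Under Assumption 3.1, suppose that $\mathbb P[Q\succeq0]=1$. For every $\epsilon>0$ some $F_1\in\mathcal F$ satisfies*
$$\mathbb P\big[\mathbb I_{F_1(G)>1/2}\ne\mathbb I_{\Phi_{\rm obj}(G)\in\mathbb R}\big]<\epsilon.\tag{3.1}$$
*If also $\mathbb P[\Phi_{\rm obj}(G)\in\mathbb R]=1$, then for all $\epsilon,\delta>0$ some $F_2\in\mathcal F$ satisfies*
$$\mathbb P\big[|F_2(G)-\Phi_{\rm obj}(G)|>\delta\big]<\epsilon.\tag{3.2}$$

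The last statement concerns the solution itself.

**Theorem 3.4.** *Under Assumption 3.1, suppose that $\mathbb P[Q\succeq0]=\mathbb P[\Phi_{\rm obj}(G)\in\mathbb R]=1$. For all $\epsilon,\delta>0$ some $F_W\in\mathcal F^W$ satisfies*
$$\mathbb P\big[\|F_W(G)-\Phi_{\rm sol}(G)\|>\delta\big]<\epsilon.$$

**The networks.** Every node imposes a condition of the form $\alpha\le z\le\beta$. At variable node $j$, we have $z=x_j$ and $(\alpha,\beta)=(l_j,u_j)$. At constraint node $i$, we have $z=(Ax)_i$, and $(\alpha,\beta)$ is $(-\infty,b_i)$, $(b_i,b_i)$, or $(b_i,+\infty)$ according as $\circ_i$ is $\le$, $=$, or $\ge$. Give each node the penalty

$$h(z)=\tfrac12(z-\beta)_+^2+\tfrac12(\alpha-z)_+^2,\qquad\text{so that}\qquad h'(z)=(z-\beta)_+-(\alpha-z)_+ ,$$

and denote it by $h_i^V$ or $h_j^W$. Since $h'$ is nondecreasing and Lipschitz, the function

$$p(x)=\sum_{i\in V}h_i^V\big((Ax)_i\big)+\sum_{j\in W}h_j^W(x_j)$$

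is convex and has a Lipschitz gradient. It is nonnegative and vanishes exactly on $X$, even if $l_j>u_j$ for some $j$.

For positive integers $\tau$ and $\rho$, run gradient descent on

$$E_{\tau,\rho}(x)=q(x)+\frac{\|x\|^2}{2\tau}+\rho\,p(x)$$

with the steps

$$x^0=0,\qquad x^k=x^{k-1}-\frac1k\nabla E_{\tau,\rho}(x^{k-1}).\tag{3.3}$$

Our networks are

$$F_{\tau,\rho,k}(G)=E_{\tau,\rho}(x^k),\qquad F^W_{\tau,\rho,k}(G)=x^k.$$

The full proofs are in Appendix A, and the idea is as follows. Letting $k\to\infty$ minimizes $E_{\tau,\rho}$, because the steps $1/k$ are eventually small enough for any given instance. Letting $\rho\to\infty$ then enforces the constraints. Finally, letting $\tau\to\infty$ removes the regularizer and selects the least-norm solution. **None of these limits needs to be uniform in $G$**, since pointwise convergence implies convergence in probability.

**An illustrative example.** Consider minimizing $\gamma x_2$ over $x\in\mathbb R^2$, subject to the constraint $x_1\ge1$ and the bound $x_1\le u_1$.

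*(Observation I).* If $\gamma=0$ and $u_1=+\infty$, every feasible point is optimal. The minimizer of $E_{\tau,\rho}$ is $(\frac{\rho\tau}{1+\rho\tau},0)$, which tends to the least-norm solution $(1,0)$.

*(Observation II).* If $\gamma=1$ and $u_1=+\infty$, the problem is unbounded. Here $\min E_{\tau,\rho}=\frac{\rho}{2(1+\rho\tau)}-\frac\tau2$. This tends first to $\frac1{2\tau}-\frac\tau2$ and then to $-\infty$.

*(Observation III).* If $\gamma=1$ and $u_1=0$, the problem is infeasible, and $\frac\rho4-\frac\tau2\le\min E_{\tau,\rho}\le\frac\rho2-\frac\tau2$. Taking $\rho\to\infty$ first gives the correct value $+\infty$. The opposite order would give $-\infty$.

## 4. Conclusions and future directions

Universal approximation for convex LCQPs follows from gradient descent on one function. The proof fixes the width of the networks but gives no bound on their depth. Quantitative versions under conditioning assumptions, in the spirit of [6, 14], are a natural next step. It would also be interesting to find an equally direct construction for the mixed-integer classes identified in [2].

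## Appendix A. Proofs for Section 3

We first show that the maps defined in Section 3 are GNNs and that they converge to the targets.

**Theorem A.1.** *For all positive integers $\tau,\rho,k$, we have $F_{\tau,\rho,k}\in\mathcal F$ and $F^W_{\tau,\rho,k}\in\mathcal F^W$. Both are continuous in $G$.*

**Theorem A.2.** *If $Q\succeq0$, then*
$$\lim_{\tau\to\infty}\lim_{\rho\to\infty}\lim_{k\to\infty}F_{\tau,\rho,k}(G)=\Phi_{\rm obj}(G),$$
*with each limit existing in $[-\infty,+\infty]$. If moreover $\Phi_{\rm obj}(G)\in\mathbb R$, then each of these limits is finite, and*
$$\lim_{\tau\to\infty}\lim_{\rho\to\infty}\lim_{k\to\infty}F^W_{\tau,\rho,k}(G)=\Phi_{\rm sol}(G),$$
*with each limit existing in $\mathbb R^n$.*

Two lemmas are needed for Theorem A.2. The first handles the limit in $k$. The second handles both of the other limits.

**Lemma A.3.** *Let $E$ be $\lambda$-strongly convex with an $M$-Lipschitz gradient. Then the iterates $x^k=x^{k-1}-\frac1k\nabla E(x^{k-1})$ converge to the minimizer $z$ of $E$.*

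*Proof.* Expanding the square and using $\nabla E(z)=0$ gives
$$\|x^k-z\|^2\le\Big(1-\frac{2\lambda}k+\frac{M^2}{k^2}\Big)\|x^{k-1}-z\|^2.$$
For $k\ge M^2/\lambda$ the factor is at most $e^{-\lambda/k}$, and $\sum_k1/k=\infty$. ∎

**Lemma A.4.** *Let $C\subset\mathbb R^n$ be nonempty, closed, and convex. Let $\varphi,\psi:\mathbb R^n\to\mathbb R$ be convex, with $\varphi$ strongly convex and $\psi\ge0$ on $C$. Put $Z=\{x\in C:\psi(x)=0\}$. For $\nu=1,2,\dots$, let $z_\nu$ minimize $\varphi+\nu\psi$ over $C$, with minimum value $\mu_\nu$. Then $\mu_\nu\to\inf_Z\varphi$. If $Z\ne\emptyset$, then $z_\nu$ converges to the minimizer of $\varphi$ over $Z$.*

*Proof.* The values $\mu_\nu$ are nondecreasing and at most $\inf_Z\varphi$, so they have a limit $\mu\le\inf_Z\varphi$. If $\mu=+\infty$, then $Z$ is empty and we are done. Otherwise,
$$\varphi(z_\nu)\le\mu,\qquad0\le\psi(z_\nu)\le\frac{\mu-\min_C\varphi}{\nu}.$$
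Hence $(z_\nu)$ is bounded, and every cluster point $z$ lies in $Z$ and satisfies $\varphi(z)\le\mu\le\inf_Z\varphi$. So $\mu=\inf_Z\varphi$, and the only cluster point is the unique minimizer of $\varphi$ over the closed convex set $Z$. ∎

*Proof of Theorem A.1.* The embedding stores each of a node's endpoints $a\in\{\alpha,\beta\}$ as the pair $(1,a)$ if it is finite and as $(0,0)$ otherwise. (Such flags are also used in [13, 14].) This is continuous by Definition 2.1. If $(e,\bar a)$ is the pair for $\alpha$, then $(\alpha-z)_+=e\,(\bar a-z)_+$, and similarly for $\beta$. Thus $h(z)$ and $h'(z)$ are continuous functions of $z$ and the four stored numbers.

Variable node $j$ also stores $c_j$ and a number $x_j$. Constraint node $i$ also stores a number $y_i$. Initially $x=0$ and $y=0$. In every layer the messages are $A_{ij}x_j$, $A_{ij}y_i$, and $Q_{jj'}x_{j'}$. Node $i$ therefore receives $(Ax)_i$, and node $j$ receives $(A^\top y)_j$ and $(Qx)_j$.

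For $\kappa=1,\dots,k$, use the following two layers, which leave all other stored numbers unchanged:
$$
\begin{aligned}
\text{layer }2\kappa-1:&\quad y_i\leftarrow(h_i^V)'\big((Ax)_i\big),\\
\text{layer }2\kappa:&\quad x_j\leftarrow x_j-\frac1\kappa\Big[(Qx)_j+c_j+\frac{x_j}\tau+\rho\,(A^\top y)_j+\rho\,(h_j^W)'(x_j)\Big].
\end{aligned}
$$
The bracket is the $j$-th entry of $\nabla E_{\tau,\rho}(x)$. So $x=x^k$ after $2k$ layers, and reading out $x_j$ gives $F^W_{\tau,\rho,k}$.

For $F_{\tau,\rho,k}$, add one layer that replaces the node features by the scalars
$$s_i=\rho\,h_i^V\big((Ax)_i\big),\qquad t_j=\tfrac12x_j(Qx)_j+c_jx_j+\frac{x_j^2}{2\tau}+\rho\,h_j^W(x_j).$$
Then read out $\sum_is_i+\sum_jt_j=E_{\tau,\rho}(x^k)$. All of these formulas are continuous in the data of $G$. ∎

*Proof of Theorem A.2.* We take the limits in order.

*The limit in $k$.* Since $Q\succeq0$, the function $E_{\tau,\rho}$ is $\frac1\tau$-strongly convex, and its gradient is Lipschitz. By Lemma A.3, $x^k$ tends to its minimizer $z_{\tau,\rho}$. Hence $E_{\tau,\rho}(x^k)\to\min E_{\tau,\rho}$.

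*The limit in $\rho$.* Apply Lemma A.4 with $C=\mathbb R^n$, $\varphi=q+\frac1{2\tau}\|\cdot\|^2$, and $\psi=p$, so that $Z=X$. It gives
$$\min E_{\tau,\rho}\to\theta_\tau:=\inf_{x\in X}\Big(q(x)+\frac{\|x\|^2}{2\tau}\Big).$$
If $X\ne\emptyset$, then $\theta_\tau$ is finite and $z_{\tau,\rho}$ tends to the point $z_\tau\in X$ that attains it.

*The limit in $\tau$.* The values $\theta_\tau$ are nonincreasing. Exchanging two infima gives
$$\lim_\tau\theta_\tau=\inf_{x\in X}\inf_\tau\Big(q(x)+\frac{\|x\|^2}{2\tau}\Big)=\Phi_{\rm obj}(G),$$
whether this value is finite, $+\infty$, or $-\infty$.

If it is finite, then $z_\tau$ minimizes $\frac12\|x\|^2+\tau\,(q(x)-\Phi_{\rm obj}(G))$ over $X$. Apply Lemma A.4 again, with $C=X$, $\varphi=\frac12\|\cdot\|^2$, and $\psi=q-\Phi_{\rm obj}(G)$. Now $Z$ is the nonempty set of optimal solutions, so $z_\tau\to\Phi_{\rm sol}(G)$. ∎

It remains to pass from single instances to distributions. Let $D$ be a Borel set with $\mathbb P[D]=1$. Call a map $\Psi:D\to\mathbb R$ *approximable on $D$* if it is Borel and, for all $\epsilon,\delta>0$, some $F\in\mathcal F$ that is continuous in $G$ satisfies $\mathbb P[\|F-\Psi\|>\delta]<\epsilon$. For maps into $\mathbb R^n$, use $\mathcal F^W$ instead. The networks of Theorem A.1 are trivially approximable.

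**Lemma A.5.** *If approximable maps $\Psi_\nu$ converge at every point of $D$ to a finite limit $\Psi$, then $\Psi$ is approximable on $D$.*

*Proof.* A pointwise limit of Borel maps is Borel. Pointwise convergence implies convergence in probability, so $\mathbb P[\|\Psi_\nu-\Psi\|>\delta/2]<\epsilon/2$ for some $\nu$. Choose a network $F$ with $\mathbb P[\|F-\Psi_\nu\|>\delta/2]<\epsilon/2$ and apply the triangle inequality. ∎

*Proof of Theorems 3.3 and 3.4.* Let $D$ be the closed set $\{Q\succeq0\}$. For $N=1,2,\dots$, put $\chi_N(y)=e^{-|y|/N}$ and $\chi_N(\pm\infty)=0$. This function is continuous on $[-\infty,+\infty]$. Composing the readout with it shows that $\chi_N\circ F_{\tau,\rho,k}\in\mathcal F$. By Theorem A.2, on $D$ we have
$$\lim_{N\to\infty}\lim_{\tau\to\infty}\lim_{\rho\to\infty}\lim_{k\to\infty}\chi_N\big(F_{\tau,\rho,k}(G)\big)=\lim_{N\to\infty}\chi_N\big(\Phi_{\rm obj}(G)\big)=\mathbb I_{\Phi_{\rm obj}(G)\in\mathbb R}.$$
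Lemma A.5, applied once for each limit, shows that this indicator is approximable on $D$. Taking $\delta=1/3$ gives (3.1).

In particular, $D'=\{G\in D:\Phi_{\rm obj}(G)\in\mathbb R\}$ is Borel. The hypotheses of (3.2) and Theorem 3.4 say that $\mathbb P[D']=1$. On $D'$ all the limits in Theorem A.2 are finite. Lemma A.5, again applied once for each limit, shows that $\Phi_{\rm obj}$ and $\Phi_{\rm sol}$ are approximable on $D'$. These are the two remaining claims. ∎

*Proof of Theorem 3.2.* Let $G_0$ be $G$ with $Q$ and $c$ replaced by zero. Then $\Phi_{\rm feas}(G)=\mathbb I_{\Phi_{\rm obj}(G_0)\in\mathbb R}$. Apply (3.1) to the law of $G_0$, and set $F(G)=F_1(G_0)$. This map is a GNN: in $F_1$, let the embedding read $0$ in place of $c_j$, and replace every $g_\ell^Q$ by zero. ∎

Lemma A.5 only selects among networks already constructed. Hence every network obtained above stores at most six numbers per node, and its local maps are determined by $\tau,\rho,k$, and possibly $N$.

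## Appendix B. Extension to quadratically constrained quadratic programs

This appendix is not needed for Section 3. Replace $Ax\circ b$ in (2.1) by
$$q_i(x):=\tfrac12x^\top P_ix+(Ax)_i\le b_i,\qquad i\in V,$$
with each $P_i$ symmetric. The targets are as in Definition 2.3. When $Q$ and all $P_i$ are positive semidefinite, a finite optimal value is attained [7], so $\Phi_{\rm sol}$ is again well defined.

The GNNs of [2, Appendix E] keep a feature for each pair $(i,j)\in V\times W$, given by
$$e_{ij}^0=f_0^E(A_{ij}),\qquad e_{ij}^\ell=f_\ell^E\Big(e_{ij}^{\ell-1},\sum_{j'}(P_i)_{jj'}\,g_\ell^E(t_{j'}^{\ell-1})\Big).$$
Messages between $V$ and $W$ are sent along all pairs and use $e_{ij}^{\ell-1}$ in place of $A_{ij}$. Messages within $W$ have the form $Q_{jj'}g^Q_\ell(t_{j'}^{\ell-1})$, as ours already do.

**Theorem B.1.** *Theorems 3.2–3.4 hold for these problems and GNNs, provided that $\mathbb P[P_i\succeq0]=1$ for every $i$.*

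*Proof.* In the definition of $p$, replace $(Ax)_i$ by $q_i(x)$ and take
$$h_i^V(z)=\sqrt{1+(z-b_i)_+^2}-1.$$
This function is convex and continuously differentiable, with derivative in $[0,1]$. When all $P_i\succeq0$, the penalty $p$ is therefore convex and nonnegative, with zero set $X$. Its gradient grows at most linearly. Two steps of Appendix A need adjusting.

*The layers.* Each pair stores $A_{ij}$ and a number $\xi_{ij}$. Before each gradient step, and before the layer that evaluates $E_{\tau,\rho}$, insert a layer $\xi_{ij}\leftarrow(P_ix)_j$. Node $i$ then receives $\sum_jx_j(A_{ij}+\frac12\xi_{ij})=q_i(x)$ in place of $(Ax)_i$. Node $j$ receives $\sum_iy_i(A_{ij}+\xi_{ij})=\sum_iy_i\,\partial_jq_i(x)$ in place of $(A^\top y)_j$. This gives Theorem A.1.

*The limit in $k$.* Suppose $Q\succeq0$ and all $P_i\succeq0$. Let $z$ minimize $E_{\tau,\rho}$, and put $\lambda=1/\tau\le1$ and $d_k=\|x^k-z\|^2$. For some $M$ we have $\|\nabla E_{\tau,\rho}(x)\|^2\le M(1+\|x-z\|^2)$ for all $x$. Hence
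$$d_k\le\Big(1-\frac{2\lambda}k+\frac M{k^2}\Big)d_{k-1}+\frac M{k^2}.$$
Fix $\eta\in(0,1]$. For $k\ge M/(\lambda\eta)$, this gives $d_k-\eta\le(1-\lambda/k)(d_{k-1}-\eta)$, so $\limsup_kd_k\le\eta$. Thus $x^k\to z$, which replaces Lemma A.3.

The rest of Appendix A applies unchanged, with $D=\{Q\succeq0\text{ and }P_i\succeq0\text{ for all }i\}$. ∎
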